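# On the Kernel of Distributional Policy Gradients and the Identifiability of Policies from Return Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional policy gradient methods differentiate the whole law of the discounted cumulative cost, or return. This paper asks in which directions that derivative vanishes. For large discount factors, a single return need not reveal even the first cost. We show that its distribution, taken from one initial state at one discount factor, nevertheless determines the law of the entire cost sequence in every finite Markov decision process. Likewise, the gradient vanishes only in directions that leave this law unchanged to first order. The only hypothesis is an arithmetic condition. It holds for all but countably many discount factors, and also, for example, for $\gamma=0.99$ with integer costs from 0 to 98. For rational and transcendental discount factors the condition is necessary, and it fails exactly when two eventually periodic cost sequences have the same return. We then prove that finitely many moments identify the cost process with Lipschitz stability. Consequently, the categorical approximation with $N$ atoms preserves Wasserstein distances and directional derivatives up to a *relative* error $O(N^{-1+\delta})$, for every $\delta>0$.

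## I. Introduction

Distributional reinforcement learning (DRL) replaces the expected return of a policy by the distribution of the return [2], [3], from which risk measures such as Conditional Value-at-Risk (CVaR) can be evaluated and optimized [4]. Yu, Xiao and Ying [1] derive a formula for the gradient $\nabla_\theta\eta_\theta$ of the return distribution with respect to the policy parameter. They also derive its counterpart $\nabla_\theta\eta_{N,\theta}$ for the categorical approximation on $N$ atoms. The classical policy gradient is a single vector, so it vanishes along a whole hyperplane of directions. The distributional gradient carries more information, and we ask how much more:

$$\text{for which directions } v \text{ is }\quad v^\top\nabla_\theta\eta_\theta=0\,? \tag{1}$$

We also ask whether the categorical projection changes the answer, and when two policies have the same return distribution. The last question matters for methods that group states [5] or imitate experts [6] by matching return distributions.

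One might expect much to be lost. With costs in $\{0,1\}$ and $\gamma=0.9$, every number in $[1,9]$ is the return of a sequence that starts with 0 and of a sequence that starts with 1. The inverse problem is elementary in two cases. If the discount is small enough, each return can be decoded. If the costs are independent and identically distributed, their moment generating function is $\phi(\xi)/\phi(\gamma\xi)$, where $\phi$ is that of the return. Related injectivity results are known for Lévy processes [8]. For Markov-dependent costs, [7] studies the forward problem of solving the distributional Bellman equation. Representations that retain more about the trajectory use vector-valued occupancies [9] or many discount factors [10]. We know of no earlier identifiability theorem for one scalar return at one discount factor that allows both Markov dependence and overlapping expansions.

We obtain the following results.

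- In Section III, we answer (1) under an arithmetic separation condition. The return distribution determines the law of the cost sequence, and the derivatives of the two have the same kernel (Theorem 1). The condition is necessary and sufficient unless $\gamma$ is algebraic with a conjugate on the unit circle (Theorem 2).
- In Section IV, we prove that the identification is Lipschitz stable, uniformly over all models with a given number of states (Theorem 3). If state-action pairs have distinct costs, the policy itself is identified (Corollary 1). We then show that the categorical approximation is nearly an isometry (Theorem 4). The error bounds of [3] and [1, Lemma 3] are additive, so they cannot distinguish nearby policies. Our bound is relative.
- In Section V, we treat the Cliffwalk environment of [1] and give examples that mark the limits of these results.

Several classical ideas enter the proofs. We represent word probabilities by weighted automata [11], [12]. We take bases over a field of exponential sums, as in the theory of shift-invariant spaces [13]. We also use the finite-carry argument from numeration systems [14], [15], a zero estimate in the style of Shidlovskii's lemma [16], and Cartan's division with bounds [17], applied as for Bautin ideals [18].

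## II. Preliminaries

### A. Markov Decision Processes (MDPs) and Cost Models

Consider an MDP with $S$ states, finitely many actions, transition kernel $P$, costs $C(s,a)$, discount factor $\gamma\in(0,1)$ and initial state $s_0$. Let $\mathcal E\subset\mathbb R$ be a finite set containing all costs, and let $m=|\mathcal E|$. A stationary policy $\pi$ defines the matrices

$$M_c(s,s')=\sum_{a:\,C(s,a)=c}\pi(a|s)P(s'|s,a),\qquad c\in\mathcal E .$$

More generally, a *cost model* is any family $M=(M_c)_{c\in\mathcal E}$ of nonnegative $S\times S$ matrices whose sum is stochastic. From state $s$, it emits the cost $c$ and moves to $s'$ with probability $M_c(s,s')$. Cost models form a compact set $\mathcal K_S$. They also cover random costs with finitely many values and, after enlarging $S$, policies with finite memory.

Let $Q_M$ be the law of the cost sequence $(c_0,c_1,\dots)$. The probability that this sequence begins with the word $w=w_0\cdots w_{n-1}$ is

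$$Q_M(w)=e^\top M_w\mathbf 1,\qquad M_w=M_{w_0}\cdots M_{w_{n-1}},$$

where $e$ is the unit vector at $s_0$. For a function $f$ on words, put $\|f\|_n=\sum_{|w|=n}|f(w)|$. Thus $\|Q_M-Q_{M'}\|_n$ is twice the total variation distance between the laws of the first $n$ costs.

The *return* of a finite or infinite sequence is $z(w)=\sum_t\gamma^tw_t$. The return distribution is $\eta_M=z_\#Q_M$.

### B. Distributional and Categorical Policy Gradients

Fix an interval $[z_{\min},z_{\max}]$ of length $R>0$ that contains $\mathcal E/(1-\gamma)$. For a linear functional $\nu$ on the Lipschitz functions on this interval that vanishes on constants, let

$$\|\nu\|_*=\sup\{|\nu(\varphi)|:\operatorname{Lip}\varphi\le1\}.$$

Then $\|\eta-\eta'\|_*$ is the Wasserstein distance $W_1(\eta,\eta')$.

Let $\pi_\theta$ be continuously differentiable on an open parameter set, and write $\partial_v=v^\top\nabla_\theta$. We regard the distributional policy gradient as the functional

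$$\partial_v\eta_\theta(\varphi)=\partial_v\int\varphi\,d\eta_\theta .$$

By Lemma 2 in Appendix I, it exists for every Lipschitz $\varphi$, without any density assumption.

Place $N\ge2$ equally spaced atoms on the interval, with spacing $\Delta=R/(N-1)$. The projection $\Pi_{\mathcal C}$ splits each point mass between its neighboring atoms while preserving its mean. With $b_c(x)=c+\gamma x$, the categorical fixed point ([3] and [1, Lemma 2]) is the unique family of probability measures satisfying

$$\eta_N^{s}=\sum_{c,s'}M_c(s,s')\,\Pi_{\mathcal C}(b_c)_\#\eta_N^{s'} . \tag{2}$$

We write $\eta_{N,M}$ or $\eta_{N,\theta}$ for its component at $s_0$ alone.

### C. Separation and Collisions

**Assumption 1 (Separation).** For each $y\in\mathbb R$, only finitely many $n$ admit words $w,w'\in\mathcal E^n$ with

$$w_0\neq w'_0\qquad\text{and}\qquad z(w)-z(w')=\gamma^n y. \tag{3}$$

The assumption involves only $\gamma$ and $\mathcal E$. It excludes certain exact identities, but it allows the sets of returns with different first costs to overlap heavily.

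**Proposition 1.** *Assumption 1 holds in each of the following cases.*

1. *$\gamma=p/q$ in lowest terms, and $\mathcal E$ consists of integers that are distinct modulo $p$.*
2. *$\mathcal E$ is arbitrary, and $\gamma$ lies outside a countable set depending on $\mathcal E$.*
3. *$1/\gamma$ is not an algebraic integer, and the vector of cost values lies outside a countable union of hyperplanes in $\mathbb R^m$. This covers every rational $\gamma\in(1/2,1)$.*

**Definition 1 (Collision).** A *collision* is a pair of distinct, eventually periodic sequences in $\mathcal E^{\mathbb N}$ with the same return.

## III. The Kernel of the Distributional Policy Gradient

A change of policy that preserves the law of the cost sequence also preserves the return distribution. Our first theorem gives the converse, both globally and to first order. Proofs are deferred to Appendix II.

**Theorem 1 (Kernel and Identifiability).** *Suppose Assumption 1 holds.*

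*(a) For any two cost models, $\eta_M=\eta_{M'}$ if and only if $Q_M=Q_{M'}$.*

*(b) For any MDP with costs in $\mathcal E$, any $\theta$ and any $v$,*

$$\partial_v\eta_\theta=0\iff \partial_vQ_\theta(w)=0\ \text{ for every word } w .$$

*It suffices to test the words of length less than $2S$.*

No ergodicity is required, and the two models in (a) may have different transition kernels. By (b), the kernel is the solution set of a finite linear system. This system depends on which state-action pairs share a cost, but it involves neither $\gamma$ nor the numerical values of the costs.

The next theorem shows that a failure of identifiability can be witnessed without randomness.

**Theorem 2 (Dichotomy).** *If there is a collision, then conclusions (a) and (b) of Theorem 1 both fail in a deterministic MDP with a single decision.*

*Suppose further that $\gamma$ is transcendental, or algebraic with no conjugate of modulus one. Then the following are equivalent: there is no collision; Assumption 1 holds; conclusion (a) holds for every $S$; conclusion (b) holds for every $S$.*

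Every rational discount factor is covered. For the remaining algebraic discount factors, Assumption 1 is sufficient and the absence of collisions is necessary. We do not know whether the two conditions agree there.

## IV. Stability and Categorical Approximation with Relative Error

### A. Stable Identification from Finitely Many Moments

For two cost models, define

$$\epsilon_k(M,M')=\max_{1\le j\le k}\Big|\int x^j\,d\eta_M-\int x^j\,d\eta_{M'}\Big| .$$

Below, constants denoted by $K$, $K'$ or $K''$ may change between statements. They depend only on $S,\mathcal E,\gamma$, the interval, and the stated parameter $\lambda$ or $\delta$.

**Theorem 3 (Lipschitz Stability).** *Suppose Assumption 1 holds, and let $k=m^{S(2S-1)}$. For every $\lambda>1$ there are $K,K'$ such that, for all $M,M'\in\mathcal K_S$ and all $n$,*

$$\|Q_M-Q_{M'}\|_n\le K\lambda^n\epsilon_k(M,M')\le K'\lambda^nW_1(\eta_M,\eta_{M'}). \tag{4}$$

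The bound is linear throughout $\mathcal K_S$. This includes deterministic policies, reducible chains and points where the gradient drops rank.

**Corollary 1 (Policy Identification).** *Suppose Assumption 1 holds and distinct state-action pairs have distinct costs. Let $d_\pi(s)=\sum_t\gamma^t\Pr_\pi(s_t=s)$. Then all stationary policies satisfy*

$$\sum_s d_\pi(s)\,\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le K\epsilon_k(\pi,\pi')\le K'W_1(\eta_\pi,\eta_{\pi'}). \tag{5}$$

*Moreover, $\partial_v\eta_\theta=0$ if and only if $\partial_v\pi_\theta(\cdot|s)=0$ at every state with $d_{\pi_\theta}(s)>0$.*

In this setting, a tabular softmax policy with $A$ actions that reaches all states has a distributional gradient of rank $S(A-1)$, the largest possible.

**Remark 1 (Learning from Returns Alone).** Given $T$ independent returns, choose a policy whose first $k$ moments are closest to the empirical ones in the maximum norm. Its moment error is at most twice the sampling error. By (5), it recovers the policy in the weighted norm at rate $T^{-1/2}$, although no state, action or individual cost was observed.

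**Remark 2 (CVaR Curves).** The upper-tail CVaR at level $\alpha$ satisfies $\mathbb E(Z-q)_+=\sup_{0<\alpha\le1}\alpha(\mathrm{CVaR}_\alpha(Z)-q)$. By Taylor's formula, each moment is a constant plus the integral of $q\mapsto\mathbb E(Z-q)_+$ against a fixed finite signed measure. Hence $W_1$ in (4) and (5) can be replaced by $\sup_\alpha\alpha|\mathrm{CVaR}_\alpha(Z)-\mathrm{CVaR}_\alpha(Z')|$.

### B. Categorical Approximation

The fixed point (2) applies a projection at every step of a trajectory. It is therefore not evident that it is even a function of $\eta_M$. Under Assumption 1 it is, and this function nearly preserves distances.

**Theorem 4 (Categorical Near-Isometry).** *Suppose Assumption 1 holds. For every $\delta\in(0,1)$ there is $K$ such that, for all $N\ge2$ and $M,M'\in\mathcal K_S$,*

$$\big\|(\eta_{N,M}-\eta_{N,M'})-(\eta_M-\eta_{M'})\big\|_*\le KN^{-1+\delta}\,W_1(\eta_M,\eta_{M'}). \tag{6}$$

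*For every policy parameterization, every $\theta$ and every $v$,*

$$\|\partial_v\eta_{N,\theta}-\partial_v\eta_\theta\|_*\le KN^{-1+\delta}\,\|\partial_v\eta_\theta\|_* . \tag{7}$$

Once $KN^{-1+\delta}<1$, the categorical and exact gradients have the same kernel at every policy. The $N$ probabilities of $\eta_{N,M}$ then determine $\eta_M$ and $Q_M$ exactly among all $S$-state models.

## V. Examples

### A. Cliffwalk

The Cliffwalk experiment of [1] uses $\gamma=19/20$ and the costs $0,10,30$. Their residues modulo 19 are $0,10,11$, so Proposition 1 applies. For every slip probability, the return distribution determines the joint law of the episode length and the times of all falls. For policies that terminate almost surely, this can also be seen by decoding atoms. Theorem 4 adds that one sufficiently fine grid retains this information for all policies and slip probabilities at once.

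### B. Failure without Separation

Let $\gamma=2/3$ and $\mathcal E=\{0,2,3\}$, with the interval $[0,9]$. One initial decision selects between the cost sequences $(2,0,0,\dots)$ and $(0,3,0,\dots)$. Both have return 2, so $\nabla_\theta\eta_\theta=0$.

Their categorical distributions are $\Pi_{\mathcal C}\delta_2$ and $\Pi_{\mathcal C}(b_0)_\#\Pi_{\mathcal C}\delta_3$. If $N=9i+5$, then $\Pi_{\mathcal C}\delta_3$ charges $(3i+1)\Delta$ and $(3i+2)\Delta$. Their images under $b_0$ lie on opposite sides of the atom $(2i+1)\Delta$. The second distribution therefore has three atoms, while the first has at most two. So the categorical gradient is nonzero on arbitrarily fine grids, and (6) and (7) fail.

### C. Dependence on the Number of States

Let $\gamma=0.9$ and $\mathcal E=\{0,1\}$, so that Assumption 1 holds. As noted in Section I, distinct infinite sequences can have the same return. Theorem 1 therefore does not extend to arbitrary time-dependent policies.

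The constants must also grow with $S$. Each binary word of length $S-1\ge1$, followed by zeros, is generated by an $S$-state model. Two of these $2^{S-1}$ returns are within $10/(2^{S-1}-1)$ of each other. Hence (4) forces $K'\lambda^{S-1}\ge(2^{S-1}-1)/5$, so $K'$ is at least exponential in $S$ when $\lambda<2$.

## VI. Conclusions

Under a mild arithmetic condition, the distributional policy gradient detects every first-order change in the law of the cost sequence. The return distribution determines that law stably, and so does any sufficiently fine categorical approximation. Three questions remain open. Our proofs give no explicit bound on $K$ or on the required grid size. The number of moments in Theorem 3 is explicit but exponential, and a polynomial number may suffice. Finally, Theorem 2 does not settle the algebraic discount factors with a conjugate on the unit circle.

## References

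[1] X. Yu, M. Xiao and L. Ying, "On the approximation and convergence of distributional policy gradient algorithms for risk-sensitive reinforcement learning," arXiv:2405.14749.

[2] M. G. Bellemare, W. Dabney and R. Munos, "A distributional perspective on reinforcement learning," *ICML*, 2017.

[3] M. Rowland, M. G. Bellemare, W. Dabney, R. Munos and Y. W. Teh, "An analysis of categorical distributional reinforcement learning," *AISTATS*, 2018.

[4] A. Tamar, Y. Chow, M. Ghavamzadeh and S. Mannor, "Policy gradient for coherent risk measures," *NeurIPS*, 2015.

[5] G. Liu et al., "Return-based contrastive representation learning for reinforcement learning," *ICLR*, 2021.

[6] F. Lazzati and A. M. Metelli, "Imitation learning as return distribution matching," arXiv preprint, 2025.

[7] J. Gerstenberg, R. Neininger and D. Spiegel, "On solutions of the distributional Bellman equation," arXiv:2202.00081.

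[8] A. Behme and A. Lindner, "On exponential functionals of Lévy processes," *J. Theoret. Probab.*, vol. 28, 2015.

[9] H. Wiltzer et al., "A distributional analogue to the successor representation," arXiv:2402.08530.

[10] P. Tano, P. Dayan and A. Pouget, "A local temporal difference code for distributional reinforcement learning," *NeurIPS*, 2020.

[11] M. P. Schützenberger, "On the definition of a family of automata," *Information and Control*, vol. 4, 1961.

[12] W.-G. Tzeng, "A polynomial-time algorithm for the equivalence of probabilistic automata," *SIAM J. Comput.*, vol. 21, 1992.

[13] C. de Boor, R. DeVore and A. Ron, "The structure of finitely generated shift-invariant spaces in $L_2(\mathbb R^d)$," *J. Funct. Anal.*, vol. 119, 1994.

[14] D. Berend and C. Frougny, "Computability by finite automata and Pisot bases," *Math. Systems Theory*, vol. 27, 1994.

[15] U. Boker, T. A. Henzinger and J. Otop, "The target discounted-sum problem," *LICS*, 2015.

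[16] A. B. Shidlovskii, *Transcendental Numbers*. De Gruyter, 1989.

[17] R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

[18] J.-P. Françoise and Y. Yomdin, "Bernstein inequalities and applications to analytic geometry and differential equations," *J. Funct. Anal.*, vol. 146, 1997.

[19] M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

[20] J. Neukirch, *Algebraic Number Theory*. Springer, 1999.

## Appendix I. Useful Properties of Functions on Words

For a complex function $f$ on finite words, let $f_w(x)=f(wx)$ and $H(f)=\operatorname{span}\{f_w\}$. The *rank* of $f$ is $\dim H(f)$, which is the rank of the matrix $(f(wx))_{w,x}$. We call $f$ *admissible* if

- it has finite rank;
- it is consistent, meaning that $f(w)=\sum_c f(wc)$ for all $w$;
- $\|f\|_n=O(\lambda^n)$ for some $\lambda<1/\gamma$.

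Admissible functions form a vector space. If $f$ is admissible, so is every element of $H(f)$, because $\|f_w\|_n\le\|f\|_{n+|w|}$.

For $h:\mathcal E^{\mathbb N}\to\mathbb C$, let $\operatorname{osc}_n(h)$ be the supremum of $|h(c)-h(c')|$ over sequences that share their first $n$ letters. We call $h$ *regular* if $\operatorname{osc}_n(h)=O(\gamma^n)$. For example, $\operatorname{osc}_n(\varphi\circ z)\le R\gamma^n\operatorname{Lip}\varphi$. Fix a letter $c_*$, write $\bar w=wc_*c_*\cdots$, and let $\varnothing$ be the empty word.

**Lemma 1.** *Let $f$ be admissible and $h$ regular. The sums $\Sigma_n=\sum_{|w|=n}f(w)h(\bar w)$ satisfy*

$$|\Sigma_{n+1}-\Sigma_n|\le\operatorname{osc}_n(h)\,\|f\|_{n+1}, \tag{8}$$

*and so converge to a limit $\langle f,h\rangle$. The transform $\hat f(\xi)=\langle f,e^{\xi z}\rangle$ is entire, with $\hat f^{(j)}(0)=\langle f,z^j\rangle$ and $\hat f(0)=f(\varnothing)$. For every $n$,*

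$$\hat f(\xi)=\sum_{|w|=n}e^{\xi z(w)}\,\widehat{f_w}(\gamma^n\xi). \tag{9}$$

*Proof.* Consistency gives $\Sigma_{n+1}-\Sigma_n=\sum_{|w|=n}\sum_cf(wc)\big(h(\overline{wc})-h(\bar w)\big)$, which proves (8). For $h=e^{\xi z}$ the convergence is locally uniform in $\xi$. The limit is therefore entire and may be differentiated term by term. To obtain (9), group long words by their first $n$ letters and use $z(wx)=z(w)+\gamma^nz(x)$. ∎

**Lemma 2.** *Let $h$ be regular. The function $Q_M$ is admissible of rank at most $S$, and $\langle Q_M,h\rangle=\int h\,dQ_M$. The function $\dot Q=\partial_vQ_\theta$ is admissible, and $\partial_v\int h\,dQ_\theta=\langle\dot Q,h\rangle$. If $\dot Q$ vanishes on words of length less than $2S$, then $\dot Q=0$.*

*Proof.* Each $(Q_M)_w$ is a linear combination of the $S$ functions $x\mapsto(M_x\mathbf 1)_s$, and $\|Q_M\|_n=1$. The integral formula follows from uniform continuity of $h$.

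With $\dot M_c=\partial_vM_c$, the product rule gives

$$\dot Q(w)=\sum_{t<|w|}e^\top M_{w_0}\cdots\dot M_{w_t}\cdots M_{w_{|w|-1}}\mathbf 1=(e^\top,0)\,\tilde M_w\binom{0}{\mathbf 1},\qquad \tilde M_c=\begin{pmatrix}M_c&\dot M_c\\0&M_c\end{pmatrix}. \tag{10}$$

Thus $\dot Q$ has rank at most $2S$, and $\|\dot Q\|_n\le n\max_s\sum_{c,s'}|\dot M_c(s,s')|$. Consistency is preserved by differentiation. By (8), the derivatives of the sums $\Sigma_n$ converge locally uniformly in $\theta$, which justifies differentiating the limit.

Finally, the spaces spanned by $(e^\top,0)\tilde M_w$ with $|w|\le n$ increase strictly with $n$ until they stabilize. They therefore stabilize by $n=2S-1$. ∎

**Lemma 3.** *For every 1-Lipschitz $\varphi$ there is a function $h_N$, independent of $M$, such that $\int\varphi\,d\eta_{N,M}=\int h_N\,dQ_M$ and*

$$\operatorname{osc}_n(h_N-\varphi\circ z)\le\min\{2R\gamma^n,\ \Delta/(1-\gamma)\}. \tag{11}$$

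*Proof.* Let $I_N$ denote piecewise linear interpolation on the grid, so that $\int\psi\,d\Pi_{\mathcal C}\nu=\int I_N\psi\,d\nu$. Each $b_c$ maps the interval into itself. Given a cost sequence $c$, set

$$\psi_0=\varphi,\qquad \psi_{n+1}=(I_N\psi_n)\circ b_{c_n}.$$

Then $\operatorname{Lip}\psi_n\le\gamma^n$, and the ranges of the $\psi_n$ are nested intervals of length at most $R\gamma^n$. They shrink to a point, which we call $h_N(c)$. Since $\psi_n$ depends only on the first $n$ costs, $\operatorname{osc}_n(h_N)\le R\gamma^n$. Iterating (2) gives

$$\int\varphi\,d\eta_{N,M}=\mathbb E\int\psi_n\,d\eta_N^{s_n}\longrightarrow\int h_N\,dQ_M .$$

Without $I_N$, the same recursion converges to $\varphi(z(c))$. Since $\|I_N\psi_n-\psi_n\|_\infty\le\gamma^n\Delta/2$, we have $|h_N-\varphi\circ z|\le\Delta/(2(1-\gamma))$. The two estimates give (11). ∎

## Appendix II. Omitted Proofs

### A. Proofs in Section II

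**Proposition 1 (restated).** *Assumption 1 holds in each of cases 1–3.*

*Proof.* Suppose it fails. Then (3) holds with the same $y$ at two lengths $n<n'$. Let $d$ and $d'$ be the letterwise differences of the two pairs of words. Eliminating $y$ gives

$$\sum_{t<n'}d'_t\gamma^t-\gamma^{n'-n}\sum_{t<n}d_t\gamma^t=0. \tag{12}$$

This is a polynomial equation in $\gamma$ whose constant term $d'_0$ is a difference of two distinct costs.

In case 1, the rational root theorem gives $p\mid d'_0$, a contradiction. In case 2, there are only countably many such polynomials, and each is nonzero, so we exclude their roots.

In case 3, write $\mathcal E=\{a_1,\dots,a_m\}$. Equation (12) reads $\sum_ia_iP_i(\gamma)=0$ with integer polynomials $P_i$, one of which has constant term 1. That polynomial does not vanish at $\gamma$, since otherwise $1/\gamma$ would be an algebraic integer. Hence $(a_1,\dots,a_m)$ lies in one of countably many proper hyperplanes. ∎

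### B. Proofs in Section III

The following lemma is the main step. By an *exponential sum* we mean a finite sum $\sum_xa_xe^{x\xi}$ with real exponents $x$ and complex coefficients $a_x$.

**Lemma 4.** *Under Assumption 1, an admissible $f$ with $\hat f=0$ is identically zero.*

*Proof.* Let $H=H(f)$. Let $\mathbb F$ be the field of quotients of exponential sums, viewed as a subfield of the meromorphic functions on $\mathbb C$.

The transforms of the elements of $H$ span a finite-dimensional space over $\mathbb F$. Choose a basis $\beta_1,\dots,\beta_r$ of this space. Since $H$ is finite-dimensional, we may divide the $\beta_j$ by a common denominator so that

$$\hat g=\sum_{j=1}^rA_j(g)\,\beta_j\qquad\text{for all } g\in H,$$

where each $A_j(g)$ is an exponential sum depending linearly on $g$. All exponents of all the $A_j(g)$ then lie in one finite set $X\subset\mathbb R$.

Apply Assumption 1 to the finitely many $y\in X-X$. It provides $n\ge1$ such that, for $w,w'\in\mathcal E^n$,

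$$w_0\ne w'_0\implies\big(\gamma^{-n}z(w)+X\big)\cap\big(\gamma^{-n}z(w')+X\big)=\emptyset. \tag{13}$$

Now let $g\in H$ satisfy $\hat g=0$. Evaluating (9) at $\gamma^{-n}\xi$ gives

$$0=\sum_{j=1}^r\Big[\sum_{|w|=n}e^{\gamma^{-n}z(w)\xi}A_j(g_w)(\xi)\Big]\beta_j(\xi).$$

The $\beta_j$ are independent over $\mathbb F$, so every bracket vanishes. By (13), words with different first letters contribute disjoint sets of exponents. Distinct exponentials are linearly independent. Each bracket therefore still vanishes when restricted to the words with a given first letter $c$.

Multiply these restricted brackets by $\beta_j$ and sum over $j$. Applying (9) to $g_c$ gives

$$0=\sum_{|w|=n,\ w_0=c}e^{\gamma^{-n}z(w)\xi}\,\widehat{g_w}(\xi)=e^{\gamma^{-n}c\xi}\,\widehat{g_c}(\gamma^{1-n}\xi).$$

Thus $\hat g=0$ implies $\widehat{g_c}=0$ for every letter $c$. Starting from $g=f$, induction gives $\widehat{f_w}=0$ for every word $w$. Hence $f(w)=\widehat{f_w}(0)=0$. ∎

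**Theorem 1 (restated).** *Under Assumption 1, $\eta_M=\eta_{M'}$ is equivalent to $Q_M=Q_{M'}$, and $\partial_v\eta_\theta=0$ is equivalent to $\partial_vQ_\theta=0$. The last equality need only be tested on words of length less than $2S$.*

*Proof.* By Lemma 2, the functions $Q_M-Q_{M'}$ and $\partial_vQ_\theta$ are admissible. Their transforms are obtained by applying $\eta_M-\eta_{M'}$ and $\partial_v\eta_\theta$ to $x\mapsto e^{\xi x}$. Lemma 4 gives the forward implications. Lemma 2 gives the converses and the bound on the word length. ∎

**Theorem 2 (restated).** *A collision makes conclusions (a) and (b) fail. If $\gamma$ is transcendental or has no conjugate of modulus one, then the absence of collisions, Assumption 1, (a) and (b) are equivalent.*

*Proof.* Given a collision, let two actions at $s_0$ start two deterministic paths, each ending in a cycle, that emit the two sequences. All policies have the same return distribution. However, a prefix that distinguishes the sequences has the probability of the corresponding action. So (a) and (b) fail.

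By Theorem 1, it remains to produce a collision when Assumption 1 fails. Fix $y$ such that (3) has solutions of arbitrarily large length $n$. For such a solution put $d_t=w_t-w'_t$, and define the *carries*

$$x_i=\sum_{t<i}d_t\gamma^{t-i}=\gamma^{n-i}y-\sum_{i\le t<n}d_t\gamma^{t-i},\qquad 0\le i\le n. \tag{14}$$

We claim that they lie in a finite set independent of $n,w,w'$. Choose a basis of the $\mathbb Q(\gamma)$-span of the finite set $Y=(\mathcal E-\mathcal E)\cup\{y\}$. Equation (14) holds in each coordinate, so in proving the claim we may assume $Y\subset\mathbb Q(\gamma)$.

Suppose first that $\gamma$ is transcendental. After clearing denominators, the elements of $Y$ are polynomials in $\gamma$ of degree at most some $r$. The second expression in (14) shows that $x_i$ is a polynomial. In the first expression, the terms with $t<i-r$ contain only negative powers of $\gamma$. So $x_i$ is determined by at most $r$ preceding digits, and it has finitely many possible values.

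Suppose next that $\gamma$ is algebraic. For each absolute value $|\cdot|_\nu$ of $\mathbb Q(\gamma)$, use the first expression in (14) if $|\gamma|_\nu\ge1$, and the second otherwise.

- At non-archimedean places we obtain $|x_i|_\nu\le\max_{a\in Y}|a|_\nu$. Thus $x_i$ lies in the fractional ideal generated by $Y$.
- At archimedean places $|\gamma|_\nu\ne1$, so a geometric series bounds $|x_i|_\nu$ uniformly.

A fractional ideal is discrete under the product of the archimedean embeddings [20, Ch. I, §5]. This proves the claim.

For large $n$, it follows that $x_i=x_j$ for some $1\le i<j\le n$. In both words, keep the first $i$ letters and then repeat the letters in positions $i,\dots,j-1$ forever. The carries obey $x_{t+1}=(x_t+d_t)/\gamma$, so they are eventually periodic and hence bounded. Therefore $\sum_{t<l}d_t\gamma^t=\gamma^lx_l\to0$. The two sequences have different first letters and equal returns, so they form a collision. ∎

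### C. Proofs in Section IV

We use two standard facts. The ring $\mathcal O$ of holomorphic germs at a point of $\mathbb C^p$ is a Noetherian local ring [17, Ch. II]. If $\mathfrak m$ is its maximal ideal, Krull's intersection theorem [19, Ch. 10] gives

$$J=\bigcap_{r\ge1}(J+\mathfrak m^r)\qquad\text{for every ideal } J. \tag{15}$$

Theorem 3 needs two supporting lemmas. The first is a form of Cartan's division with bounds.

**Lemma 5.** *Let $\mu_1,\dots,\mu_l$ be holomorphic on an open set $U\ni x_0$, and let $J$ be the ideal generated by their germs at $x_0$. There are a neighborhood $V\subset U$ of $x_0$ and a constant $L$ such that*

$$|G(x)|\le L\,\sup_U|G|\cdot\max_j|\mu_j(x)|\qquad(x\in V)$$

*for every bounded holomorphic $G$ on $U$ whose germ lies in $J$.*

*Proof.* By (15), membership in $J$ is a family of linear conditions, each involving finitely many Taylor coefficients. These functions $G$ therefore form a Banach space in the supremum norm. It is the union of the closed, convex, symmetric sets

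$$\{G:\ |G|\le i\max_j|\mu_j|\ \text{ on } U\cap B(x_0,1/i)\},\qquad i\ge1.$$

By Baire's theorem, one of these sets has an interior point. By symmetry and convexity, it contains a ball around zero. ∎

**Lemma 6.** *Let $f$ be admissible of rank at most $d$. If $\langle f,z^j\rangle=0$ for $0\le j<m^{d(d-1)/2}$, then $\hat f=0$.*

*Proof.* Suppose $\hat f\ne0$. Fix a basis of $H(f)$ and represent elements of $H(f)$ by row vectors. Let $u$ represent $f$, let right multiplication by $B_c$ represent $g\mapsto g_c$, and let $\phi$ be the column of transforms of the basis. With $B(\xi)=\sum_ce^{c\xi}B_c$, equation (9) reads $\phi(\xi)=B(\xi)\phi(\gamma\xi)$.

For a row $y$ of meromorphic functions, put $(\sigma y)(\xi)=y(\xi/\gamma)B(\xi/\gamma)$. Then

$$\big((\sigma y)\phi\big)(\xi)=(y\phi)(\xi/\gamma). \tag{16}$$

Let $r\le d$ be maximal such that $u,\sigma u,\dots,\sigma^{r-1}u$ are independent over the meromorphic functions. Their span $W$ is invariant under $\sigma$. So is the set $W_0$ of its elements that are holomorphic at 0.

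The entries of $\sigma^nu$ are exponential sums with exponents in a common set of size at most $m^n$. A nonzero $r\times r$ minor $D$ of the $r$ rows therefore has at most $m^{r(r-1)/2}$ exponents. By the Vandermonde determinant, $D$ vanishes at 0 to an order smaller than this number.

By Cramer's rule, each $y\in W_0$ equals $\sum_{n<r}a_n\sigma^nu$ with $Da_n$ holomorphic at 0. The hypothesis then shows that

$$(y\phi)(\xi)=\sum_{n<r}a_n(\xi)\hat f(\gamma^{-n}\xi)$$

vanishes at 0. Let $j\ge1$ be the least order of vanishing of $y\phi$ over $y\in W_0$. It is finite because $u\phi=\hat f\ne0$.

The coefficient of $\xi^j$ in $y\phi$ depends only on $y(0)$, since $y(0)=0$ implies $y/\xi\in W_0$. It thus defines a nonzero linear form $\ell$ on $\{y(0):y\in W_0\}$. By (16),

$$\ell\big(y(0)B(0)\big)=\gamma^{-j}\ell\big(y(0)\big).$$

Hence $\gamma^{-j}$ is an eigenvalue of $B(0)$, and some nonzero $g\in H(f)$ satisfies $\sum_cg_c=\gamma^{-j}g$. For a word $w$ with $g(w)\ne0$, we obtain

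$$\gamma^{-jn}|g(w)|=\Big|\sum_{|x|=n}g(xw)\Big|\le\|g\|_{n+|w|}\qquad\text{for all } n.$$

This contradicts the growth condition on the admissible function $g$. ∎

**Theorem 3 (restated).** *Under Assumption 1, inequality (4) holds on $\mathcal K_S\times\mathcal K_S$ with $k=m^{S(2S-1)}$.*

*Proof.* The second inequality holds because monomials are Lipschitz on the interval. For the first, we may assume $1<\lambda<1/\gamma$.

*Step 1: Complex models.* Consider the complex affine space of pairs $x=(M,M')$ with $\sum_cM_c\mathbf 1=\sum_cM'_c\mathbf 1=\mathbf 1$. Let $U$ be the open subset on which $\sum_{c,s'}|M_c(s,s')|<\lambda$ for all $s$, and likewise for $M'$. It contains $\mathcal K_S^2$. The polynomials $F_w(x)=e^\top M_w\mathbf 1-e^\top M'_w\mathbf 1$ satisfy

$$F_\varnothing=0,\qquad F_w=\sum_cF_{wc},\qquad \sum_{|w|=n}|F_w|\le2\lambda^n\ \text{ on } U. \tag{17}$$

By (8), the limits

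$$\mu_j=\lim_{n\to\infty}\sum_{|w|=n}F_w\,z(\bar w)^j$$

exist uniformly on $U$. They are bounded and holomorphic, and on $\mathcal K_S^2$ they equal the differences of moments.

*Step 2: The moment differences generate every $F_w$.* Fix $x_0\in\mathcal K_S^2$, and let $J$ be the ideal of germs at $x_0$ generated by all the $\mu_j$. Suppose that $F_{w^*}\notin J$ for some word $w^*$. By (15), there are $r$ and a linear form $\ell$ on $\mathcal O$ that vanishes on $J+\mathfrak m^r$ and has $\ell(F_{w^*})\ne0$. This form is a finite combination of Taylor coefficients. By Cauchy's estimates, it is bounded for the supremum norm on $U$.

We check that $f(w)=\ell(F_w)$ is admissible. Consistency follows from (17). For suitable numbers $\omega_w$ of modulus one, (17) also gives

$$\|f\|_n=\ell\Big(\sum_{|w|=n}\omega_wF_w\Big)=O(\lambda^n).$$

For the rank, write

$$F_{ww'}=(e^\top M_w)(M_{w'}\mathbf 1)-(e^\top M'_w)(M'_{w'}\mathbf 1).$$

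This shows that $f_w$ depends linearly on the classes modulo $\mathfrak m^r$ of the $2S$ entries of $e^\top M_w$ and $e^\top M'_w$. Since $\mathcal O/\mathfrak m^r$ is finite-dimensional, $f$ has finite rank.

Now $\langle f,z^j\rangle=\ell(\mu_j)=0$ for all $j$, so $\hat f=0$. Lemma 4 gives $f=0$, which contradicts $f(w^*)\neq0$. Hence every $F_w$ lies in $J$.

*Step 3: A uniform bound.* Finitely many $\mu_j$ generate $J$. Apply Lemma 5 to $G=\sum_{|w|=n}\pm F_w$, for all $n$ and all choices of signs. By (17), we have $\sup_U|G|\le2\lambda^n$. Covering the compact set $\mathcal K_S^2$ by finitely many of the resulting neighborhoods gives $l$ and $K''$ such that

$$\|Q_M-Q_{M'}\|_n\le K''\lambda^n\epsilon_l(M,M')\qquad\text{for all } M,M',n. \tag{18}$$

*Step 4: Reduction to $k$ moments.* It remains to bound $\epsilon_l$ by a constant multiple of $\epsilon_k$. If this is impossible, there are pairs $(M_i,M_i')$ with $\epsilon_l>0$ and $\epsilon_k/\epsilon_l\to0$. By (18), the functions

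$$f^{(i)}=(Q_{M_i}-Q_{M'_i})/\epsilon_l(M_i,M_i')$$

satisfy $\|f^{(i)}\|_n\le K''\lambda^n$. A subsequence converges pointwise to some $f$.

Consistency and the growth bound pass to the limit. So does the bound $2S$ on the rank, since it is expressed by the vanishing of minors. By (8), the moments converge as well. Thus the moments of $f$ of orders $0,\dots,k$ vanish, while one of its first $l$ moments has modulus one. This contradicts Lemma 6 with $d=2S$. ∎

**Corollary 1 (restated).** *Under Assumption 1 and with distinct costs, (5) holds, and $\partial_v\eta_\theta=0$ exactly when $\partial_v\pi_\theta$ vanishes on the reachable states.*

*Proof.* Since the costs are distinct,

$$d_\pi(s,a):=d_\pi(s)\pi(a|s)=\sum_t\gamma^t\Pr\nolimits_\pi\big(c_t=C(s,a)\big).$$

By the triangle inequality,

$$\sum_sd_\pi(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le2\sum_{s,a}|d_\pi(s,a)-d_{\pi'}(s,a)|\le2\sum_{t\ge0}\gamma^t\|Q_\pi-Q_{\pi'}\|_{t+1}.$$

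Theorem 3 with $\lambda=\gamma^{-1/2}$ gives (5).

Apply the first inequality of (5) to $\pi_\theta$ and $\pi_{\theta+tv}$, divide by $t$, and let $t\downarrow0$. If $\partial_v\eta_\theta=0$, the right side tends to zero, so $\partial_v\pi_\theta$ vanishes on the reachable states. Conversely, if it vanishes there, then every term of (10) is zero. ∎

**Theorem 4 (restated).** *Under Assumption 1, the relative error bounds (6) and (7) hold.*

*Proof.* Take $\lambda=\gamma^{-\delta/2}$. Let $(f,\nu,\nu_N)$ denote either

$$(Q_M-Q_{M'},\ \eta_M-\eta_{M'},\ \eta_{N,M}-\eta_{N,M'})\qquad\text{or}\qquad(\partial_vQ_\theta,\ \partial_v\eta_\theta,\ \partial_v\eta_{N,\theta}).$$

In both cases $f(\varnothing)=0$ and

$$\|f\|_n\le K'\lambda^n\|\nu\|_* . \tag{19}$$

In the first case, (19) is (4). In the second, apply the first inequality of (4) to $\theta$ and $\theta+tv$, divide by $t$, and let $t\downarrow0$. Then bound each of the $k$ moment derivatives by a constant multiple of $\|\nu\|_*$.

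Let $\varphi$ be 1-Lipschitz. By Lemmas 2 and 3,

$$(\nu_N-\nu)(\varphi)=\langle f,\ h_N-\varphi\circ z\rangle .$$

Sum (8), noting that $\Sigma_0=0$. Using (11), (19) and $\min\{a,b\}\le a^\delta b^{1-\delta}$, we obtain

$$|(\nu_N-\nu)(\varphi)|\le K'\lambda\,(2R)^\delta\Big(\frac{\Delta}{1-\gamma}\Big)^{1-\delta}\|\nu\|_*\sum_{n\ge0}\gamma^{\delta n/2}.$$

Since $\Delta\le2R/N$, taking the supremum over $\varphi$ proves (6) and (7). ∎
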